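# Pole–Zero Limits on Soft-Minimum Control Barrier Functions for Single-Input Systems with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabiee and Hoagg enforce state and input constraints in closed form by adding control dynamics and taking a soft minimum of high-order barrier functions. Their guarantee rests on a nonvanishing assumption. They ask how restrictive it is and whether the control dynamics can be designed to meet it. We study both questions for linear control dynamics of any order.

First, we consider a minimal single-input single-output linear plant with output and input bounds. If it has a real pole $p>0$ and a real zero $z>0$, then no tuning produces a convex control invariant set with nonempty interior. In particular, with linear class-$\mathcal K$ functions, the assumption fails whenever the constructed set is nonempty.

Next, we show that this limit is sharp. If the rightmost pole and rightmost zero are real, then the infimal escape rate over linear-gain designs, with repeated constraints allowed, is exactly the smaller of the two. Moreover, every stable or minimum-phase plant has a design with four barrier functions that meets the assumption on a possibly small set.

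Finally, we consider the nonlinear cart-pole with track, angle, and force limits. No choice of smooth class-$\mathcal K$ functions meets the assumption on a contractible set.

## I. Introduction

Control barrier functions (CBFs) turn a state constraint into a pointwise inequality on the control [2], and high-order CBFs extend this idea to higher relative degree [3]. Input constraints can be treated in the same way once the input is made a state of the controller [4]. However, the resulting inequalities may have no common solution.

Rabiee and Hoagg [1] replace these inequalities with a single one. They add control dynamics, form a high-order barrier function for each state and input constraint, and merge these functions into a soft minimum $h$. Their closed-form control keeps a set $\mathcal S$ invariant, provided that $L_{\hat g}h\neq0$ wherever $h=0$ and $L_{\hat f}h\le0$. They leave open how restrictive this assumption is and whether the control dynamics can help to satisfy it.

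The closest results address a fixed controller structure. For linear plants, [5] gives exact feasibility tests, including obstructions that are independent of the final gains when the other gains are fixed. The articles [6], [7] give necessary and sufficient feasibility conditions for a CBF governor on minimum-phase plants, and [7] exhibits a stable nonminimum-phase plant for which its test fails for all gains. For a single CBF, [8] relates boundedness of the internal state to minimum-phase conditions. Topological obstructions to the existence of CBFs appear in [9], [10]. In contrast, every plant in this article has an ellipsoidal CBF that respects the constraints, so our obstructions come from the composition itself.

This article presents limits that hold for every order of the control dynamics and every tuning. Section IV treats single-input single-output linear plants. It bounds from below the rate at which trajectories escape from $\mathcal S$ in terms of one pole, one zero, and the nonconvexity of $\mathcal S$. For a real pole $p>0$ and a real zero $z>0$, an invariant $\mathcal S$ with nonempty interior must be nonconvex by a factor of at least $\max\{p,z\}/|p-z|$. This resembles the classical sensitivity bound for a right-half-plane pole–zero pair [11], although the controls here are nonlinear and use the full state.

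Section V constructs designs that approach the bound when the rightmost pole and zero are real. It also shows that neither instability nor nonminimum-phase zeros alone are an obstruction. Section VI replaces convexity with contractibility for a class of nonlinear plants that includes the cart-pole. Its sign condition is motivated by the parity interlacing property [12], and its proof is an index argument in the tradition of [9], [10].

## II. Notation

All given functions are smooth. An *extended class-$\mathcal K$ function* is a strictly increasing $\alpha\colon\mathbb R\to\mathbb R$ with $\alpha(0)=0$. The Lie derivative of $\eta$ along $f$ is $L_f\eta$, time differentiation is $\partial$, and the convex hull of $\mathcal A$ is $\operatorname{conv}\mathcal A$. We write $\mathcal A-\mathcal A\triangleq\{a-a'\colon a,a'\in\mathcal A\}$. The *quadratic part* of a function is the second-order term of its Taylor expansion at the origin.

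## III. Problem Formulation

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R,\tag{1}$$
with constraints $h_1,\dots,h_\ell\ge0$. Each $h_j$ is either a function of $x$ with relative degree $d_j\ge1$, or a function of $u$, in which case $d_j\triangleq0$.

### A. Preliminary Definitions and Results

We recall the construction in [1]. For $r\ge1$, let $\hat x\triangleq(x,u,\dots,u^{(r-1)})$ and $v\triangleq u^{(r)}$, and write the cascade as $\dot{\hat x}=\hat f(\hat x)+\hat g v$. Let $K_j\triangleq d_j+r-1$ and $b_{j,0}\triangleq h_j$. Given extended class-$\mathcal K$ functions $\alpha_{j,i}$, define
$$b_{j,i+1}\triangleq L_{\hat f}b_{j,i}+\alpha_{j,i}(b_{j,i}),\qquad 0\le i<K_j.\tag{2}$$
Let $b_j\triangleq b_{j,K_j}$ and $\rho>0$, and define
$$h\triangleq-\frac1\rho\log\sum_je^{-\rho b_j},\qquad\mathcal C\triangleq\{b_{j,i}\ge0\text{ for all }j\text{ and }i<K_j\},\qquad\mathcal S\triangleq\mathcal C\cap\{h\ge0\}.$$
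Note that $h\le b_j$ for all $j$.

**Definition 1.** A *design* is a choice of $r$, $\rho$, and the $\alpha_{j,i}$. It may list a constraint several times, each copy with its own functions $\alpha_{j,i}$. A design is *linear* if every $\alpha_{j,i}$ is linear. It is *valid* if $\mathcal S\ne\emptyset$ and
$$\hat x\in\mathcal S,\quad h(\hat x)=0,\quad L_{\hat g}h(\hat x)=0\quad\Longrightarrow\quad L_{\hat f}h(\hat x)>0.\tag{3}$$

Condition (3) is the assumption of [1] in the weaker form of [1, Remark 1], which imposes it only on $\mathcal S$.

**Remark 1.** The article [1] allows control dynamics $\dot x_c=f_c(x_c)+g_c(x_c)\hat u$, $u=h_c(x_c)$ of relative degree $r$. The map $T(x,x_c)\triangleq(x,h_c,\dots,L_{f_c}^{r-1}h_c)$ carries that cascade to ours, with $v$ an invertible affine function of $\hat u$. The barrier functions in [1] are $b_{j,i}\circ T$, and (3) holds at a point if and only if it holds at its image. Thus, our results cover all control dynamics for which $T$ is onto. This includes all linear time-invariant control dynamics, which therefore affect validity only through $r$.

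Define the open set $\mathcal S^\circ\triangleq\{h>0\text{ and all }b_{j,i}>0\}\subseteq\mathcal S$.

**Lemma 1.** For a valid design, there is a smooth function $k>0$ such that, under $v=kL_{\hat g}h$, each solution that starts in $\mathcal S$ lies in $\mathcal S^\circ$ at all positive times for which it exists.

*Proof.* By (3), each point of the closed set $\mathcal S\cap\{h=0\}$ has a neighborhood on which $L_{\hat f}h+k(L_{\hat g}h)^2>0$ for some constant $k>0$. A partition of unity yields a smooth $k>0$ such that $\dot h>0$ on $\mathcal S\cap\{h=0\}$.

Let $\hat x(0)\in\mathcal S$. Then $h>0$ on some interval $(0,t_1]$, and so $b_j>0$ there. By (2), $\dot b_{j,i}=-a(t)b_{j,i}+b_{j,i+1}$ for a continuous function $a$. Downward induction on $i$ shows that $\hat x(t)\in\mathcal S^\circ$ on every interval $(0,t_1]$ on which $h>0$.

Since $\mathcal S$ is closed, it follows that the solution never leaves $\mathcal S$. If $h=0$ at a positive time, then $h<0$ slightly earlier, which is impossible. Thus, $h>0$ at all positive times. ∎

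### B. Linear Plants and the Escape Rate

Sections IV and V use the following assumption:

**(A1)** The plant is a minimal system $\dot x=Ax+Bu$, $y=Cx$, and the constraint functions are $1\mp y$ and $1\mp u$.

Write the transfer function as $N/D$, where $D$ is monic of degree $n$ and $N$ has degree $m<n$. The controller canonical form provides a signal $w$ with $u=D(\partial)w$ and $y=N(\partial)w$. In the coordinates $\hat x=(w,\dots,w^{(n+r-1)})$, the cascade is $\dot{\hat x}=\hat A\hat x+\hat Bv$, where $\hat B$ is the last unit vector. Define
$$Y\hat x\triangleq(y,\dots,y^{(n-m+r-1)}),\qquad U\hat x\triangleq(u,\dots,u^{(r-1)}),\qquad E_N\triangleq\ker Y,\qquad E_D\triangleq\ker U.$$

The spaces $E_N$ and $E_D$ have dimensions $m$ and $n$. They consist of the initial states of the solutions to $N(\partial)w=0$ and $D(\partial)w=0$. Thus, $\partial$ acts on $E_N$ with the zeros as eigenvalues and on $E_D$ with the poles as eigenvalues. On either space,
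$$\partial\xi-\hat A\xi\in\operatorname{span}\hat B.\tag{4}$$

Each $b_{j,i}$ depends on only one of $Y\hat x$ and $U\hat x$. Hence, there are sets $\mathcal C_y,\mathcal C_u$ and functions $\Phi_y,\Phi_u$ such that
$$\mathcal S=\{\hat x\colon Y\hat x\in\mathcal C_y,\ U\hat x\in\mathcal C_u,\ \Phi_y(Y\hat x)+\Phi_u(U\hat x)\le1\}.\tag{5}$$

We call $\mathcal S$ *control invariant* if, from each of its points, some locally integrable $v$ keeps the state in $\mathcal S$ for all $t\ge0$.

**Definition 2.** Let $\mathcal S$ be compact with nonempty interior. Its *escape rate* is
$$\mu(\mathcal S)\triangleq\sup\frac{\nu\hat A(x^+-x^-)}{\nu(x^+-x^-)},$$
where $\nu$ ranges over the nonzero row vectors with $\nu\hat B=0$, and $x^+$ and $x^-$ range over the maximizers and minimizers of $\nu$ on $\mathcal S$. Its *nonconvexity* $\kappa(\mathcal S)$ is the infimum of all $\lambda\ge1$ such that $\mathcal S$ contains a translate of $\lambda^{-1}\operatorname{conv}\mathcal S$.

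If one of these ratios equals $c>0$, then at $x^+$ or $x^-$ the state moves outward at no less than $c/2$ widths of $\mathcal S$ per unit time, whatever $v$ is. Convex sets have $\kappa=1$. By pole placement, there are ellipsoids that satisfy the constraints and have arbitrarily negative escape rate. Our objective is to determine how small the escape rate of a design can be.

**Proposition 1.** Assume (A1). Then, the following statements hold:

(a) If the design is valid, then $\mathcal S$ is control invariant and has nonempty interior.

(b) If $\mathcal S$ is nonempty and control invariant, then $\mathcal S$ is compact and $r\ge m$.

(c) If $\mathcal S$ is control invariant and has nonempty interior, then $\mu(\mathcal S)\le0$.

*Proof.* For the constraint $1\mp y$, the function $b_{j,i}$ is $\mp y^{(i)}$ plus a continuous function of lower derivatives of $y$. By induction on $i$, $Y\hat x$ is bounded on $\mathcal S$. Likewise, $U\hat x$ is bounded on $\mathcal S$.

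To prove (a), note that the solutions in Lemma 1 have bounded $U\hat x$. Thus, they exist for all $t\ge0$. They also enter the open set $\mathcal S^\circ$.

To prove (b), consider a solution that stays in $\mathcal S$ on $[0,1]$. Since $|y|\le1$ and $|u|\le1$ there, observability gives a uniform bound on $x(0)$. Thus, $\mathcal S$ is compact. By (5), $\mathcal S$ is invariant under translation by $E_N\cap E_D$. Hence, $E_N\cap E_D=\{0\}$, which implies $m+n\le n+r$.

To prove (c), note that $\nu\hat B=0$ implies $\partial(\nu\hat x)=\nu\hat A\hat x$. Invariance therefore requires $\nu\hat Ax^+\le0\le\nu\hat Ax^-$. ∎

## IV. A Pole–Zero Lower Bound

We begin with a special case that shows the mechanism.

**Example 1.** Let $N/D=(s-2)/(s^2-1)$, so that $\ddot y-y=\dot u-2u$. With $r=1$ and linear gain $a$ for both output constraints,
$$e^{-\rho h}=2e^{-\rho a}\cosh\rho(\dot y+ay)+2e^{-\rho}\cosh\rho u.$$
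Suppose $h(0)>0$. The signals $y=c_1e^t$, $u=c_2e^{2t}$ form a trajectory for all $c_1,c_2$, and $\dot h<0$ along each nonzero one. These trajectories fill the plane $\dot y=y$, which meets $\{h=0\}$ in a symmetric closed curve in $\mathcal S$. Since $L_{\hat g}h$ is odd, it vanishes at a point of this curve, and (3) fails there. △

The next theorem requires no symmetry, linearity, or convexity of the design. As is common in set-theoretic control [13], its proof measures states in a norm generated by the set.

**Theorem 1.** Assume (A1), and consider any design for which $\mathcal S$ is compact with nonempty interior. Let $\kappa\triangleq\kappa(\mathcal S)$. Then, for every pole $p$ and every zero $z$,
$$\mu(\mathcal S)\ge\min\{\operatorname{Re}p,\operatorname{Re}z\}-(\kappa-1)|\operatorname{Re}p-\operatorname{Re}z|-\kappa\big(|\operatorname{Im}p|+|\operatorname{Im}z|\big).\tag{6}$$

*Proof.* Compactness and (5) imply $E_N\cap E_D=\{0\}$. Let $\|\cdot\|$ be the norm with unit ball $\operatorname{conv}\mathcal S-\operatorname{conv}\mathcal S$.

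First, we show that
$$\max\{\|\xi_D\|,\|\xi_N\|\}\le\kappa\|\xi_D+\xi_N\|\qquad\text{for all }\xi_D\in E_D,\ \xi_N\in E_N.\tag{7}$$
Suppose $x_1,x_2\in\mathcal S$ and $x_2-x_1=\xi_D+\xi_N$. The point $x_1+\xi_D$ has the $Y$-value of $x_2$ and the $U$-value of $x_1$. The point $x_1+\xi_N$ has the $Y$-value of $x_1$ and the $U$-value of $x_2$. Thus, both points satisfy the first two conditions in (5), and their values of $\Phi_y+\Phi_u$ sum to at most $2$. Hence, at least one of them is in $\mathcal S$. In either case, both $\xi_D$ and $\xi_N$ are in $\mathcal S-\mathcal S$. For each $\lambda$ as in Definition 2, $\mathcal S-\mathcal S$ contains the ball of radius $1/\lambda$, which yields (7).

Next, we choose a unit vector $e_D\in E_D$ such that
$$\|\partial e_D-(\operatorname{Re}p)e_D\|\le|\operatorname{Im}p|.\tag{8}$$
If $p$ is real, take an eigenvector. Otherwise, $E_D$ contains a plane on which $\partial=\operatorname{Re}p+(\operatorname{Im}p)R$, where $R^2=-I$. Take a nonzero $a$ in this plane, and normalize the longer of $a$ and $Ra$. Choose $e_N\in E_N$ for $z$ in the same way.

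Let $\Sigma$ be the unit circle of $\operatorname{span}\{e_D,e_N\}$. A *support* at $\xi\in\Sigma$ is a row vector $\nu$ of dual norm $1$ with $\nu\xi=1$. The supports at $\xi$ form a nonempty convex set. Let $\Sigma_\pm$ be the set of $\xi\in\Sigma$ that have a support with $\pm\nu\hat B\ge0$. These two sets are closed, they cover $\Sigma$, and $\Sigma_-=-\Sigma_+$. Since $\Sigma$ is connected, they intersect. By taking a convex combination of supports, we obtain $\xi\in\Sigma$ and a support $\nu$ at $\xi$ with $\nu\hat B=0$.

Since $\xi$ maximizes $\nu$ on the unit ball, it is a convex combination of differences $x^+-x^-$ as in Definition 2, each with $\nu(x^+-x^-)=1$. Thus, $\mu(\mathcal S)\ge\nu\hat A\xi$.

Finally, write $\xi=\xi_D+\xi_N$, where $\xi_D$ and $\xi_N$ are multiples of $e_D$ and $e_N$. It follows from (4), (7), and (8) that
$$\nu\hat A\xi=\nu\partial\xi_D+\nu\partial\xi_N\ge(\operatorname{Re}p)\nu\xi_D+(\operatorname{Re}z)\nu\xi_N-\kappa\big(|\operatorname{Im}p|+|\operatorname{Im}z|\big).$$
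The numbers $\nu\xi_D$ and $\nu\xi_N$ sum to $1$, and each is at most $\kappa$ by (7). Hence, each is at least $1-\kappa$, which confirms (6). ∎

**Corollary 1.** Assume (A1), and assume that the plant has a real pole $p>0$ and a real zero $z>0$. If $\mathcal S$ is control invariant and has nonempty interior, then
$$\kappa(\mathcal S)\ge\frac{\max\{p,z\}}{|p-z|}>1.$$
In particular, no linear design is valid.

*Proof.* The inequality follows from Proposition 1 and (6). In a linear design, every $b_{j,i}$ is affine, so $\mathcal S$ is convex. ∎

Corollary 1 rules out invariance itself. For these plants, no weaker version of (3) and no other control law can make a linear design invariant with nonempty interior.

**Remark 2.** The same proofs apply if the soft minimum is replaced by the minimum. In that case, both $x_1+\xi_D$ and $x_1+\xi_N$ belong to $\mathcal S$. Thus, for the plants in Corollary 1, the polyhedron obtained by imposing the linear-gain barrier functions separately is never control invariant.

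## V. Designs That Approach the Bound

Let $\bar p$ and $\bar z$ be the largest real parts of the poles and of the zeros, where $\bar z\triangleq-\infty$ if $m=0$. Fix $\sigma>\min\{\bar p,\bar z\}$, and define
$$(\eta,\chi,J,E)\triangleq\begin{cases}(y,u,Y,E_N),&\bar z<\sigma,\\(u,y,U,E_D),&\text{otherwise.}\end{cases}$$
Let $K$ and $K'$ be the values of $K_j$ for the constraints on $\eta$ and on $\chi$. Then $J\hat x=(\eta,\dots,\eta^{(K)})$ and $E=\ker J$. The eigenvalues of $\partial$ on $E$ have real parts less than $\sigma$. Since $N$ and $D$ are coprime, $\chi$ is an observable output of $\partial$ on $E$.

**Lemma 2.** Let $P_1$ be a quadratic form in $J\hat x$. Assume that $P_1$ and $2\sigma P_1-\dot P_1$ are positive definite in $J\hat x$ under a feedback that makes $\eta^{(K+1)}$ a linear function of $J\hat x$. Let $P_2$ be a quadratic form in $\hat x$ such that $P_2$ and $2\sigma P_2-\dot P_2$ are positive definite on $E$, where the derivative is along $\partial$. Then, for all small $\epsilon>0$, the forms $P\triangleq P_1+\epsilon P_2$ and $2\sigma P-\dot P$ are positive definite under that feedback.

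*Proof.* The closed-loop matrix leaves $E$ invariant and equals $\partial$ on it. Thus, each of the two forms is a positive-semidefinite form with kernel $E$, plus $\epsilon$ times a form that is positive definite on $E$. Compactness of the unit sphere gives the result, as in Finsler's lemma. ∎

**Theorem 2.** Assume (A1), and let $\sigma>\min\{\bar p,\bar z\}$. Then, there is a linear design, with repeated constraints, such that $\mathcal S$ is a compact convex neighborhood of the origin and $\mu(\mathcal S)\le\sigma$. If $\sigma\le0$, then this design is valid.

*Proof.* First, we construct $P_2$. Choose $\sigma'<\sigma$ above the real parts of the eigenvalues of $\partial$ on $E$. The form $P_\infty\triangleq\int_0^\infty e^{-2\sigma't}\chi(t)^2\,dt$ on $E$ is positive definite, and $\dot P_\infty\le2\sigma'P_\infty$. Let $\tau\triangleq t_1/K'$, and define
$$P_2\triangleq\sum_{k=0}^{K'}\tau e^{-2\sigma'k\tau}\Big[(1+\tau\partial)^k(1+\tau'\partial)^{K'-k}\chi\Big]^2.$$
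Take $t_1$ large, then $r\ge2$ large, and then $\tau'>0$ small. By convergence of Euler's method, $P_2$ is arbitrarily close to $P_\infty$ on $E$. Thus, it satisfies the hypothesis of Lemma 2.

Next, we construct $P_1$. For $1\le i\le K$, let $a_i\triangleq|\sigma|+2i$, and define
$$\zeta\triangleq\prod_k(\partial+a_k)\eta,\qquad\xi_i\triangleq\prod_{k\ne i}(\partial+a_k)\eta.$$
These are coordinates for $J\hat x$, and $\dot\xi_i=-a_i\xi_i+\zeta$. Let
$$P_1\triangleq\tfrac12\sum_i\big[(\zeta+\xi_i)^2+(\zeta-\xi_i)^2\big]=K\zeta^2+\sum_i\xi_i^2.$$
The feedback $\dot\zeta=-a_1\zeta-K^{-1}\sum_i\xi_i$ gives $\dot P_1\le-2a_1P_1$, so Lemma 2 applies. Let $A_{\rm cl}$ be the closed-loop matrix.

Note that $\zeta\pm\xi_i=(\partial+a_i\pm1)\xi_i$. Thus, after scaling, $P=\sum_j\omega_j\lambda_j^2$, where $\omega_j>0$ and $\sum_j\omega_j=1$. Each $\lambda_j$ is $q_j(\partial)\eta$ or $q_j(\partial)\chi$, where $q_j$ is monic of degree $K$ or $K'$, respectively, and has only real negative roots. Using the negatives of these roots as gains in (2) gives the pair of barrier functions $q_j(0)\mp\lambda_j$.

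List this pair $n_j\triangleq\lceil\omega_je^{\rho q_j(0)}/2\rceil-1$ times, and let $\gamma_j\triangleq2n_je^{-\rho q_j(0)}$. Then,
$$e^{-\rho h(\hat x)}=\Psi(\rho\hat x),\qquad\Psi(\xi)\triangleq\sum_j\gamma_j\cosh\lambda_j(\xi).$$
We have $\gamma_j<\omega_j$, and $\gamma_j\to\omega_j$ as $\rho\to\infty$. Hence, for large $\rho$, $\{\Psi\le1\}$ is a compact, symmetric, strictly convex neighborhood of the origin, and it shrinks to the origin as $\rho\to\infty$. Since $\mathcal C$ is a fixed neighborhood of the origin, $\mathcal S=\rho^{-1}\{\Psi\le1\}$ for large $\rho$. Moreover, for large $\rho$ and all $\xi$ with $\Psi(\xi)=1$,
$$\Psi'(\xi)(A_{\rm cl}-\sigma I)\xi=\tfrac12(\dot P-2\sigma P)(\xi)+O\big(|\gamma-\omega||\xi|^2+|\xi|^4\big)<0.\tag{9}$$

In Definition 2, $x^-=-x^+$, and $\nu$ is a positive multiple of $\Psi'(\rho x^+)$. Since $\nu\hat A=\nu A_{\rm cl}$, (9) gives $\mu(\mathcal S)\le\sigma$. If $\sigma\le0$, then (9) also gives $\dot h>0$ on $\{h=0\}$, which implies (3). ∎

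The next result combines Theorems 1 and 2 with Corollary 1.

**Corollary 2.** Assume (A1). Then, the following statements hold:

(a) If $\bar p$ is a pole and $\bar z$ is a zero, then
$$\inf\mu(\mathcal S)=\min\{\bar p,\bar z\},$$
where the infimum is over the linear designs for which $\mathcal S$ is compact with nonempty interior.

(b) Assume that all poles and zeros in the closed right half plane are real and positive. Then, a valid linear design exists if and only if the plant is stable ($\bar p<0$) or minimum phase ($\bar z<0$).

Theorem 2 may use many copies of each constraint, and it gives no bound on $r$. Nonlinear class-$\mathcal K$ functions remove both drawbacks. The proof of the next result is in the Appendix.

**Theorem 3.** Assume (A1), and assume that the plant is stable or minimum phase. Then, for every $r\ge n^4+2$, there is a valid design that lists each of the four constraints once and for which $\mathcal S$ is a compact convex neighborhood of the origin.

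**Example 2.** For $N/D=(s+1)(s+2)/s^3$, Proposition 1 shows that no design with $r=1$ is valid, whereas Theorem 3 gives valid designs for larger $r$. Thus, the control dynamics can decide whether the assumption of [1] can be met. For the plant in Example 1, no order helps a linear design, and the infimal escape rate is exactly $1$. △

## VI. Nonlinear Plants and Nonconvex Sets

We return to (1) and allow any number of constraints. Assume $f(0)=0$, and define
$$A\triangleq f'(0),\qquad B\triangleq g(0),\qquad e\triangleq\big(\operatorname{adj}(-A)B,\ \det(-A)\big)\in\mathbb R^{n+1}.$$
Let $k_j\triangleq L_gL_f^{d_j-1}h_j$ for a state constraint and $k_j\triangleq h_j'$ for an input constraint. Then, $L_{\hat g}b_j=k_j$ in every design. We make the following assumptions:

**(A2)** $e\ne0$. For every $\tau\in\mathbb R$, the pair $(x,u)=\tau e$ is an equilibrium of (1) with linearization $(A,B)$. Every equilibrium that satisfies the constraints has this form.

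**(A3)** For each $j$, $k_j(\tau e)$ is constant in $\tau$, and $k_j(\tau e)h_j(\tau e)$ is nonincreasing in $\tau$.

We use the Lefschetz–Hopf theorem in the following form [14, Ch. VII, §6]. Let $\mathcal O$ be an open subset of a Euclidean space, and let $\varphi$ map $\mathcal O$ continuously into a compact subset of $\mathcal O$. Then, the Lefschetz number of $\varphi$ is defined and equals the Brouwer degree of $\mathrm{id}-\varphi$ on $\mathcal O$ at $0$.

**Theorem 4.** Assume (A2) and (A3), and consider a valid design for which $\mathcal S$ is compact. Then, the following statements hold:

(a) $\mathcal S$ is not contractible.

(b) No locally Lipschitz feedback $v(\hat x)$ keeps $\mathcal S$ invariant and has an asymptotically stable equilibrium in the interior of $\mathcal S$ that attracts all of $\mathcal S$.

*Proof.* To prove (a), assume for contradiction that $\mathcal S$ is contractible. Let $X$ be the closed-loop vector field in Lemma 1, and let $\varphi_t$ be its flow. By Lemma 1, $X$ has no zero in $\mathcal S\setminus\mathcal S^\circ$.

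For $t>0$, the map $\varphi_t\colon\mathcal S^\circ\to\mathcal S^\circ$ factors through $\mathcal S$, and its image lies in the compact set $\varphi_t(\mathcal S)\subset\mathcal S^\circ$. Thus, its Lefschetz number is $1$. Since $(\mathrm{id}-\varphi_t)/t\to-X$ uniformly on $\mathcal S$ as $t\to0$,
$$\deg(-X,\mathcal S^\circ,0)=1.\tag{10}$$

We now compute this degree directly. By (A2), the first $n+r-1$ components of $X$ vanish in $\mathcal S$ only on the line $\hat e(\tau)\triangleq(\tau e,0)$. On this line, $\hat f=0$, so (2) shows that $b_j$ is an increasing function of $h_j(\tau e)$. The last component of $X(\hat e(\tau))$ has the sign of
$$\Gamma(\tau)\triangleq\sum_jk_j\exp\big(-\rho\, b_j(\hat e(\tau))\big),$$
which is nondecreasing by (A3).

Thus, $I\triangleq\{\tau\colon\Gamma(\tau)=0\}$ is an interval, and $\hat e(I)$ consists of zeros of $X$. By (10), $\hat e(I)$ meets $\mathcal S^\circ$. It avoids $\mathcal S\setminus\mathcal S^\circ$, so it is contained in $\mathcal S^\circ$.

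Fix $\tau_0\in I$, and deform the last component of $X$ linearly into $e^{\rm T}((x,u)-\tau_0e)$. At $\hat e(\tau)$ with $\tau\notin I$, both functions have the sign of $\tau-\tau_0$. Hence, the deformation creates no zero on the boundary of $\mathcal S^\circ$.

The deformed field has the single zero $\hat e(\tau_0)$ in $\mathcal S$. Its Jacobian there has characteristic polynomial
$$s^r\det(sI-A)-e^{\rm T}\big(\operatorname{adj}(sI-A)B,\ \det(sI-A)\big),$$
which equals $-|e|^2<0$ at $s=0$. Thus, $\deg(-X,\mathcal S^\circ,0)=-1$, which contradicts (10).

To prove (b), note that attraction to an asymptotically stable equilibrium is uniform on compact subsets of its basin. Thus, the flow would deform $\mathcal S$ within itself into a ball contained in $\mathcal S$. This contradicts (a). ∎

Under (A1), the point $\tau e$ has $y=N(0)\tau$ and $u=D(0)\tau$, and (A2) holds. Assumption (A3) reduces to $D(0)\le0$ and $N_mN(0)\le0$, where $N_m$ is the leading coefficient of $N$. Hence, if the numbers of positive real poles and positive real zeros, counted with multiplicity, are both odd, then no valid design has a contractible $\mathcal S$.

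**Example 3.** Consider the cart-pole
$$(m_c+m_p)\ddot q+m_pl(\ddot\theta\cos\theta-\dot\theta^2\sin\theta)=u,\qquad l\ddot\theta+\ddot q\cos\theta=g_0\sin\theta,$$
where $x=(q,\theta,\dot q,\dot\theta)$ and $\theta=0$ is upright. The constraint functions are $\bar q\mp q$, $\bar\theta\mp\theta$, and $\bar u\mp u$, where the limits are positive and $\bar\theta<\pi/2$. Bounds on $\dot q$ and $\dot\theta$ may be added.

The linearized transfer function from $u$ to $q$ is
$$\frac{s^2-z^2}{m_cs^2(s^2-p^2)},\qquad z\triangleq\sqrt{\frac{g_0}{l}},\qquad p\triangleq\sqrt{\frac{(m_c+m_p)g_0}{m_cl}},$$
and $e=(-z^2/m_c,0,0,0,0)$. The admissible equilibria are upright rest states, and the dynamics do not depend on $q$. Thus, (A2) holds.

On the line $\tau e$, the track constraints have $k_j=\mp1/m_c$, and $k_jh_j$ is a constant minus $z^2\tau/m_c^2$. For the other constraints, $k_j$ and $h_j$ are constant on this line. Thus, (A3) holds. The induction in the proof of Proposition 1, applied to $q$, $\theta$, and $u$, shows that $\mathcal S$ is always compact.

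Hence, no valid design for the nonlinear cart-pole has a contractible $\mathcal S$. No valid design allows a locally Lipschitz feedback to keep $\mathcal S$ invariant while asymptotically stabilizing an interior rest state from all of $\mathcal S$. Nevertheless, the linearized cascade is controllable, so a small Lyapunov ellipsoid satisfies the constraints and condition (3).

For the linearized cart-pole with only track and force limits, normalized as in (A1), Corollary 1 also applies. If $m_p=m_c/10$, then an invariant $\mathcal S$ with nonempty interior must have $\kappa(\mathcal S)\ge p/(p-z)>21$. △

## VII. Concluding Remarks

Corollary 2 is the main result for linear plants. If all closed-right-half-plane poles and zeros are real and positive, then the construction in [1] can be made valid with linear gains exactly when the plant is stable or minimum phase. The obstruction comes from (5), in which output derivatives and input derivatives enter separately. A method that produces convex invariant sets for the plants in Corollary 1 must couple them.

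Several questions remain open. For plants that are neither stable nor minimum phase, (6) and Theorem 4 cover only some cases with complex or imaginary-axis roots. We do not know whether the cart-pole has a valid design with a noncontractible set, and we do not treat multiple inputs. Theorems 2 and 3 establish that the obstruction is sharp, but their sets may be very small. Finally, there is a gap between the necessary order $r\ge m$ and the sufficient order $r\ge n^4+2$.

## Appendix: Proof of Theorem 3

We use the notation of Section V with $\sigma=0$. Note that $K,K'\ge n^4+1$.

Use the same functions $\alpha_i$ for both constraints of a pair, and write their barrier functions as
$$b_i^\pm=\bar b_i-V_i\mp\zeta_i,\qquad\bar b_i\triangleq b_i^\pm(0),$$
where $V_i$ is even and $\zeta_i$ is odd. For the pair $1\mp\eta$, we have $V_0=0$ and $\zeta_0=\eta$, and both $V_i$ and $\zeta_i-\eta^{(i)}$ depend only on $\eta,\dots,\eta^{(i-1)}$. The same holds for $\chi$.

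Suppose $\alpha_i(\bar b_i+t)=\bar b_{i+1}+a_it-c_it^2$ on an interval of arguments that contains $b_i^\pm$. Then, (2) gives
$$V_{i+1}=\dot V_i+a_iV_i+c_i(\zeta_i^2+V_i^2),\qquad\zeta_{i+1}=\dot\zeta_i+a_i\zeta_i+2c_iV_i\zeta_i.\tag{11}$$
Let $Q_i$ be the quadratic part of $V_i$, and let $\lambda_i$ be the linear part of $\zeta_i$.

**Step 1: The pair $1\mp\eta$.** Let $\mathcal C_i\triangleq\{b_k^\pm\ge0\text{ for }k<i\}$, which is a compact neighborhood of the origin in the variables $\xi\triangleq(\eta,\dots,\eta^{(i-1)})$. We use a backstepping induction to obtain the following properties:

(i) $V_i\ge\epsilon_i|\xi|^2$ on $\mathcal C_i$ for some $\epsilon_i>0$.

(ii) $\dot Q_i=-R_i(\xi)+\lambda_il_i(\xi)$, where $R_i$ is a positive-definite form and $l_i$ is linear.

Both are trivial for $i=0$. Assume that they hold for $i$. On $\mathcal C_{i+1}$, we have $b_i^\pm\ge0$ and $b_i^++b_i^-\le2\bar b_i$, so $|b_i^\pm-\bar b_i|\le\bar b_i$. Let $c\triangleq1/(4\bar b_i)$ and $\gamma>0$, and choose $\alpha_i$ such that
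$$\alpha_i(\bar b_i+t)=\gamma\big(\tfrac54\bar b_i+t-ct^2\big),\qquad|t|\le\bar b_i.$$
This is possible because the right side has positive slope and vanishes at $t=-\bar b_i$. By (11),
$$V_{i+1}/\gamma=\big[V_i+c(\zeta_i^2+V_i^2)\big]+\dot V_i/\gamma\qquad\text{on }\mathcal C_{i+1}.$$
The set $\mathcal C_{i+1}$ does not depend on $\gamma$. The bracketed term is positive on $\mathcal C_{i+1}\setminus\{0\}$ and has a positive-definite quadratic part, while $\dot V_i$ vanishes to second order at the origin. Thus, (i) holds for $i+1$ if $\gamma$ is large.

On the hyperplane $\lambda_{i+1}=\dot\lambda_i+\gamma\lambda_i=0$, we have
$$\dot Q_{i+1}/\gamma=-R_i-2c\gamma\lambda_i^2+(\lambda_i\dot l_i-\dot R_i)/\gamma.$$
The form $\lambda_i\dot l_i-\dot R_i$ in $(\xi,\lambda_i)$ does not depend on $\gamma$. Thus, the right side is negative definite for large $\gamma$, which gives (ii) for $i+1$.

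Set $\rho\triangleq(\log2)/\bar b_K$. This pair then contributes $F\triangleq e^{\rho V_K}\cosh\rho\zeta_K$ to $e^{-\rho h}$. On $\mathcal C$, we have $F\ge1$, with equality exactly on $E\cap\mathcal C$. The quadratic part of $F$ is $P_1\triangleq\rho Q_K+\rho^2\lambda_K^2/2$. The feedback $\dot\lambda_K=-\lambda_K-l_K/\rho$ gives $\dot P_1=-\rho R_K-\rho^2\lambda_K^2$, so $P_1$ satisfies the hypothesis of Lemma 2.

**Step 2: A spanning property.** If $E=\{0\}$, then any positive gains $a_i$ serve in Step 3, and this step can be skipped. Otherwise, let $\mathcal Q$ be the space of quadratic forms on $E$, and let $\Delta\triangleq\dim\mathcal Q\le n^2$. Define commuting operators on $\mathcal Q$ by $\mathsf SQ\triangleq\dot Q$ and $\mathsf PQ\triangleq Q\circ\partial$. Since $\partial$ is Hurwitz on $E$, $\mathsf P$ is invertible and $\dot\chi$ is observable. For all real $a$,
$$Q\circ(\partial+a)=(a^2+a\mathsf S+\mathsf P)Q.\tag{12}$$

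Choose distinct $a,a'>0$ such that $-a$ and $-a'$ are not eigenvalues of $\mathsf S$ or $\partial$. Define the invertible operator
$$\mathsf M_a\triangleq(\mathsf S+a)^{-1}(a^2+a\mathsf S+\mathsf P)=a+(\mathsf S+a)^{-1}\mathsf P,$$
and define $\mathsf M_{a'}$ likewise. The unital algebra $\mathcal A$ that they generate contains the inverses of its invertible elements. Thus, it contains $(\mathsf S+a)\mathsf P^{-1}$ and $(\mathsf S+a')\mathsf P^{-1}$, and hence $\mathsf P$ and $\mathsf S$.

Let $Q_*\triangleq\dot\chi^2$. By (12), $\mathcal AQ_*$ contains $(q(\partial)\dot\chi)^2$ for every real polynomial $q$ with only real roots. By observability, the functionals $q(\partial)\dot\chi$ contain an open subset of the dual of $E$, so their squares span $\mathcal Q$. Thus, $\mathcal AQ_*=\mathcal Q$.

Apply to $Q_*$ the monomials in $\mathsf M_a,\mathsf M_{a'}$ of degree at most $k$. The span of the results grows strictly with $k$ until it equals $\mathcal Q$. Hence, $k=\Delta-1$ suffices.

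For a sequence $a_1,a_2,\dots$ in $\{a,a'\}$, define
$$W_i\triangleq(\mathsf S+a_i)^{-1}\mathsf M_{a_{i-1}}\cdots\mathsf M_{a_1}Q_*.$$
Suppose that $W_1,\dots,W_i$ do not span $\mathcal Q$. The operator $\Pi\triangleq(\mathsf S+a)^{-1}\mathsf M_{a_i}\cdots\mathsf M_{a_1}$ is invertible. Thus, there is a monomial $\mathsf M$ of degree less than $\Delta$ such that $\Pi\mathsf MQ_*$ is outside their span. Append the subscripts of $\mathsf M$, followed by $a$, to the sequence. The last new form is $\Pi\mathsf MQ_*$, so at most $\Delta$ new entries increase the dimension of the span.

Since $K'-1\ge\Delta^2$, we can choose $a_1,\dots,a_{K'-1}$ such that $W_1,\dots,W_{K'-1}$ span $\mathcal Q$.

**Step 3: The pair $1\mp\chi$.** From here on, $b_i^\pm$, $\bar b_i$, $V_i$, $\zeta_i$, $Q_i$, and $\lambda_i$ refer to this pair. Let $\alpha_0(b)\triangleq\delta b$. For $1\le i<K'$, let $\alpha_i$ be an extended class-$\mathcal K$ function, independent of $\delta$, that equals $a_ib-c_ib^2$ near $b=0$. Any real $c_i$ is allowed.

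The pair contributes $2e^{-\rho\bar b_{K'}}G$ to $e^{-\rho h}$, where $G\triangleq e^{\rho V_{K'}}\cosh\rho\zeta_{K'}$. The function $G$ is even in $\hat x$, satisfies $G(0)=1$, and is smooth in $(\delta,\hat x)$, including at $\delta=0$.

At $\delta=0$, we have $V_1=0$, $\zeta_1=\dot\chi$, and $\bar b_i=0$ for $i\ge1$. Thus, (11) gives $\lambda_i=\prod_{1\le k<i}(\partial+a_k)\dot\chi$. Combining (11) and (12) yields, on $E$,
$$Q_{K'}=\sum_{i=1}^{K'-1}c_i\Big[\prod_{i<k<K'}(\mathsf S+a_k)\Big]\lambda_i^2=\Big[\prod_{k=1}^{K'-1}(\mathsf S+a_k)\Big]\sum_{i=1}^{K'-1}c_iW_i.$$
The form $\lambda_{K'}$ does not depend on the $c_i$. By Step 2, we can therefore choose the $c_i$ so that the quadratic part $P_2\triangleq\rho Q_{K'}+\rho^2\lambda_{K'}^2/2$ of $G$ equals any prescribed form on $E$. We prescribe a positive-definite form whose derivative along $\partial$ is negative definite.

For small $\delta>0$, $P_2$ retains these properties. In addition, $G>1$ on a punctured ball in $E$ whose radius does not depend on $\delta$.

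Let $\psi\triangleq\dot\chi+\delta\chi$, so that $b_1^\pm=\delta\mp\psi$. For $i\ge1$, $b_i^\pm\pm\psi^{(i-1)}$ is a smooth function of $(\delta,\psi,\dots,\psi^{(i-2)})$ that vanishes at the origin. By induction, $\psi,\dots,\psi^{(K'-2)}$ are $O(\delta)$ on $\mathcal C$. Since $K'-1\ge\dim E$ and $\dot\chi$ is observable, $E\cap\mathcal C$ has radius $O(\delta)$. Thus, we can fix $\delta>0$ such that
$$G>1\quad\text{on }(E\cap\mathcal C)\setminus\{0\}.\tag{13}$$

**Step 4: Combining the pairs.** By Lemma 2, there is $\epsilon_0\in(0,1)$ such that, for $0<\epsilon\le\epsilon_0$, the even function $F+\epsilon G$ is strictly convex near the origin. Moreover, under the linear feedback of Step 1, its derivative is negative on a punctured neighborhood of the origin.

We claim that, for small $\epsilon$, the origin is the unique minimizer of $F+\epsilon G$ on $\mathcal C$. Let $\mathcal O$ be an open ball about the origin on which $F+\epsilon_0G>1+\epsilon_0$ except at the origin. We consider three regions:

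- On $(\mathcal C\cap\mathcal O)\setminus\{0\}$, we have $F\ge1$. A convex combination of these two inequalities gives $F+\epsilon G>1+\epsilon$.
- The set $\mathcal C\cap\{F\le2\}$ is compact, because $J\hat x$ and $\chi,\dots,\chi^{(K'-1)}$ are bounded on it and together determine $\hat x$. On its part outside $\mathcal O$, (13) gives $G>1$ wherever $F=1$. Thus, $F+\epsilon G>1+\epsilon$ on that part for small $\epsilon$.
- Where $F>2$, we have $F+\epsilon G>2$.

This proves the claim. Fix such an $\epsilon\le2e^{-\rho\bar b_{K'}}$. By compactness, the sets $\mathcal C\cap\{F+\epsilon G\le1+\epsilon+\epsilon'\}$ shrink to the origin as $\epsilon'\downarrow0$.

Finally, we adjust the weights of the pairs. For each pair, replace its last function $\alpha$ by $\alpha+t\beta$, where $t\ge0$. Here, $\beta$ is smooth and nondecreasing, $\beta(0)=0$, $\beta\le1$, and $\beta=1$ near the positive value that the argument of $\alpha$ takes at $\hat x=0$. This change leaves $\mathcal C$ unchanged. It multiplies each term of the pair by at least $e^{-\rho t}$, with equality on a neighborhood of the origin that does not depend on $t$.

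Thus, for each $\epsilon'>0$, we can choose the two values of $t$ such that
$$e^{-\rho h}\ge\frac{F+\epsilon G}{1+\epsilon+\epsilon'},$$
with equality on a fixed neighborhood of the origin. For small $\epsilon'$, it follows that $\mathcal S$ is a small convex sublevel set of $F+\epsilon G$ in the interior of $\mathcal C$. The linear feedback gives $\dot h>0$ on its boundary, which implies (3). ∎
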